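\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\zset}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\lp}{\mathrm{L}}
\newcommand{\m}{\mathcal}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemme}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\bf An optimal central limit theorem for the parameters of a deteriorating system observed through its maintenance counters}
\author{Claude}
\date{Autonomous unpublished manuscript}
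\maketitle

\begin{abstract}
We estimate the parameters of a $k$-state deteriorating system from the numbers of inspections that found it in each state. Our estimator reads these counters once, at time $t$. It satisfies a central limit theorem (CLT) under a first moment assumption and a rank condition. We prove that its covariance is the smallest possible and that the rank condition is necessary, even for estimators that read the counters at $o(t)$ dates. For three states this improves the CLT of Briand, Idée and Labart. The variance can be smaller by an arbitrarily large factor, and the rate $\sqrt t$ is reached in heavy-tailed models where their estimator does not reach it.
\end{abstract}

\section{Introduction}

A failure is often preceded by a damage that only an inspection can reveal. Planning the inspections then requires the law of the time to damage $Y^s$ and the law of the further time to failure $Y^d$. This description is known as the delay-time model (see \cite{CW84}). When a dated maintenance log is available, the model can be fitted by maximum likelihood (see \cite{BW91}). Briand, Idée and Labart \cite{BIL13} showed that three counters are enough: the numbers $N^r_t$, $N^i_t$ and $N^f_t$ of repairs, inspections and failures up to time $t$. With one parameter in each law, they match $N^i_t/N^r_t$ and $N^f_t/N^r_t$ with their limits. Their main result \cite[Theorem 4.9]{BIL13} is a CLT for this estimator, valid when $Y^s$ and the time between inspections have second moments. They leave the cases of three parameters and of $k\ge4$ states for future work. We know of no later improvement of their theorem, and of no lower bound for estimators based on the counters.

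In this paper we determine the best CLT that the counters allow, for any number of states and parameters. Let $Z$ be the vector formed by the length of a cycle between two repairs and by the counts of that cycle. Project the score of the cycle onto those affine functions of $Z$ \emph{which are square integrable}. Let $J$ be the covariance of this projection, divided by the mean length of a cycle. Under the regularity conditions of Section \ref{sect:model}, we prove the following.
\begin{itemize}
\item If $J$ is invertible, an explicit estimator computed from the counters at time $t$ satisfies $\sqrt t(\hat\theta_t-\theta)\to\m N(0,J^{-1})$. The cycle length only needs a finite mean (Theorem \ref{thm:clt}).
\item No estimator does better, even if it reads the counters at $o(t)$ dates. If $J$ is singular, no regular estimator with rate $\sqrt t$ exists (Theorems \ref{thm:lan} and \ref{thm:opt}). The order $o(t)$ is sharp (Remark \ref{rem:sharp}).
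\item The covariance $J^{-1}$ is never larger than that of \cite{BIL13}. For exponential laws and periodic inspections the two always differ, and the ratio of the variances is unbounded. The CLT also covers models with $k$ states, with three parameters, or with $\e((Y^s)^2)=\infty$ (Section \ref{sect:appli}).
\end{itemize}

Our estimator is a penalized form of the optimally weighted method of moments \cite{Han82}. The harder part is to show that the counters contain no other information. The closest results that we know concern a sum of a fixed number of variables with finite variance: the conditional limit theorems of \cite{Hol79} and \cite{Jan01}, and the normality of the posterior given a sample mean \cite{CG95}. General conditions under which local asymptotic normality survives a loss of information are given in \cite{LCY88}. Here the number of cycles is random, the number of readings is unbounded, and the variance may be infinite. We use the Hoeffding decomposition, in the spirit of \cite{ES81} and \cite{DKS01}, together with a Cauchy functional equation and a division of the cycles into blocks.

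Section \ref{sect:model} describes the model. Section \ref{sect:renewal} contains the probabilistic results, from which Section \ref{sect:main} derives the CLT and its optimality. Particular models are treated in Section \ref{sect:appli}, and numerical values are given in Section \ref{sect:num}.

\section{Model Assumptions}\label{sect:model}

A new system passes through the states $1,\dots,k$, where $k\ge3$ and state $k$ is failure. The sojourn times $Y=(Y^1,\dots,Y^{k-1})$ are positive and may be dependent. Their law depends on a parameter in an open set $\Theta\subset\rset^d$. We write $\theta$ for the true value and $\vartheta$ for a generic one. Expectations without a subscript are taken under $\theta$.

Inspections are planned at the ages $D_n=C_1+\dots+C_n$. The $C_n$ are independent copies of a positive variable $C$ with known law, and they are independent of $Y$. A threshold $\kappa\in\{2,\dots,k-1\}$ is fixed. The system is renewed at once when it fails, or when an inspection finds it in a state $j\ge\kappa$. A failure counts as an unplanned inspection that finds state $k$. The successive cycles $\omega_1,\omega_2,\dots$ are independent copies of $\omega=(Y,(C_n)_{n\ge1})$.

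\begin{definition}\hfill
\begin{itemize}
\item $\tau_j=Y^1+\dots+Y^j$, with $\tau_0=0$. We put $Y^s=\tau_{\kappa-1}$ and $Y^d=\tau_{k-1}-Y^s$.
\item $K=\inf\{n\ge1:D_n\ge Y^s\}$ is the number of inspections of a cycle, $X=\min(D_K,\tau_{k-1})$ is its length, and $I=\ind_{D_K\ge\tau_{k-1}}$ indicates a failure.
\item $\xi^j=\#\{1\le n\le K:\tau_{j-1}\le D_n<\tau_j\}$ for $j<k$, and $\xi^k=I$. Thus $\xi^\kappa+\dots+\xi^k=1$.
\item $Z=(X,(\xi^j)_{j\neq\kappa})\in\rset\times\zset^{k-1}$, $m(\vartheta)=\e_\vartheta(Z)$ and $m_x=\e(X)$.
\item $S_n=Z_1+\dots+Z_n$ and $T_n=X_1+\dots+X_n$, where $Z_i=Z(\omega_i)$ and $X_i=X(\omega_i)$.
\item $N^j_t$ is the number of inspections in $[0,t]$ that found state $j$. The \emph{reading} at time $t$ is $(N^1_t,\dots,N^k_t)$. It determines the number of repairs $N^r_t=\sum_{j\ge\kappa}N^j_t$ and the vector $M_t=(t,(N^j_t)_{j\ne\kappa})$.
\end{itemize}
\end{definition}

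The model of \cite{BIL13} has $k=3$, $\kappa=2$, independent $Y^s$ and $Y^d$, and $\theta=(\mu,\lambda)$. In that case $Z=(X,K-1,I)$, $N^f_t=N^3_t$ and $N^i_t=N^1_t+N^2_t+N^3_t$.

\begin{rem}\label{rem:moments}
Choose $\eta>0$ with $\p(C\ge\eta)>0$. Then $K$ is at most the number of trials needed to see $\lceil Y^s/\eta\rceil$ gaps $C_n\ge\eta$. Hence $\e(K^n\mid Y)\le c_n(1+Y^s)^n$ for each $n\ge1$, where $c_n$ depends only on $n$ and the law of $C$. Since $Y^s\le X$, the vector $Z$ is integrable as soon as $m_x<\infty$.
\end{rem}

A linear combination of the coordinates of $Z$ can be square integrable although $Z$ is not. For example, if $C=c$ is constant, then $0\le cK-X\le c$. We therefore introduce the vector space
\[
\m A_\vartheta=\{a\in\rset^k:\e_\vartheta((a\cdot Z)^2)<\infty\}.
\]
Let $B$ be a matrix whose rows form a basis of $\m A_\vartheta$. We put
\[
\Gamma_\vartheta=\var_\vartheta(BZ),\qquad \Omega_\vartheta=B^T\Gamma_\vartheta^{-1}B,
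\]
with $\Omega_\vartheta=0$ if $\Gamma_\vartheta$ is singular. The matrix $\Omega_\vartheta$ does not depend on the basis. Finally, $\m H$ is the space of the variables $a\cdot Z-\e(a\cdot Z)$ with $a\in\m A_\theta$, and $\Pi$ is the orthogonal projection of $\lp^2$ onto $\m H$.

The first hypothesis is used for the CLT, and the second for the lower bound.

\begin{hypo}\label{hyp:est}\hfill
\begin{enumerate}
\item[(i)] $\e_\vartheta(X)<\infty$ for all $\vartheta$. Some estimator $\tilde\theta_t\in\Theta$, computed from $t$ and the reading at time $t$, converges in probability to $\theta$. No rate is required.
\item[(ii)] $\m A_\vartheta$ is constant near $\theta$, so that the same $B$ can be used there. The map $\vartheta\mapsto\Gamma_\vartheta$ is continuous at $\theta$, and $\Gamma=\Gamma_\theta$ is invertible. The map $\vartheta\mapsto Bm(\vartheta)$ is differentiable at $\theta$, with Jacobian matrix $G$.
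\end{enumerate}
\end{hypo}

\begin{hypo}\label{hyp:dqm}
$\p(I=1)>0$, and $Y$ has a Lebesgue density $p_\vartheta$ which is differentiable in quadratic mean at $\theta$. That is, for some $\ell$,
\[
\int\left(\sqrt{p_{\theta+h}}-\sqrt{p_\theta}-\tfrac12\,h\cdot\ell\,\sqrt{p_\theta}\right)^2dy=o(|h|^2).
\]
\end{hypo}

The score $\ell=\ell(Y)$ is then centered and square integrable \cite[Theorem 7.2]{vdV98}. Moreover the law of $X$ is not singular with respect to Lebesgue measure, because $X=\tau_{k-1}$ on $\{I=1\}$. Hypothesis \ref{hyp:dqm} involves no moment of $Y$ or $C$. We define
\begin{equation}\label{eq:J}
J=\frac{G^T\Gamma^{-1}G}{m_x}\ \text{ under Hypothesis \ref{hyp:est}},\qquad
J=\frac{\var(\Pi\ell)}{m_x}\ \text{ under Hypothesis \ref{hyp:dqm}},
\end{equation}
with $J=0$ if $m_x=\infty$.

\begin{prop}\label{prop:reg}
Assume Hypothesis \ref{hyp:dqm}.
\begin{enumerate}
\item[(a)] If $\phi$ is a function of $\omega$ and $\e_\vartheta(\phi^2)$ is bounded near $\theta$, then $\vartheta\mapsto\e_\vartheta(\phi)$ is differentiable at $\theta$, with gradient $\e(\phi\ell)$.
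\item[(b)] If Hypothesis \ref{hyp:est} holds, then $\Pi\ell=G^T\Gamma^{-1}B(Z-m(\theta))$, and the two definitions in \eqref{eq:J} agree.
\item[(c)] Hypothesis \ref{hyp:est}(ii) holds if $p_\theta>0$ on $(0,\infty)^{k-1}$ and if, near $\theta$, $\m A_\vartheta$ is constant and $\e_\vartheta|BZ|^4$ is bounded.
\end{enumerate}
\end{prop}

\begin{proof}
We integrate against the product of Lebesgue measure and the law of $(C_n)$. As $\vartheta\to\theta$, the functions $\phi\sqrt{p_\vartheta}$ are bounded in $\lp^2$, and they converge in $\lp^2$ to $\phi\sqrt{p_\theta}$ on every set where $\phi$ is bounded. So they converge weakly. Point (a) now follows from
\[
\e_\vartheta(\phi)-\e_\theta(\phi)=\int\phi\,(\sqrt{p_\vartheta}+\sqrt{p_\theta})(\sqrt{p_\vartheta}-\sqrt{p_\theta}).
\]
Under Hypothesis \ref{hyp:est} it gives $G=\e(BZ\ell^T)$, and (b) is the formula of linear regression.

In (c), differentiability follows from (a). The continuity of $\Gamma_\vartheta$ follows from convergence in total variation and uniform integrability. It remains to show that $\Gamma$ is invertible. Suppose that $a_0X+\sum_ja_j\xi^j=b$ a.s., with $a_\kappa=0$. On $\{\tau_{k-1}<D_1\}$ the $\xi^j$ are constant and $X$ is not, so $a_0=0$. The first inspection finds any given state $j\ge\kappa$ with positive probability, so $a_j=b=a_\kappa=0$ for these $j$. For $j<\kappa$, the first two inspections find the states $j$ and $\kappa$ with positive probability, so $a_j=0$.
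\end{proof}

\section{Renewal Theory}\label{sect:renewal}

In this section $m_x<\infty$, and $n_t$ denotes any deterministic integers such that $n_t/t\to1/m_x$.

\subsection{The counters as a renewal reward process}

The first lemma is a form of Rényi's theorem on random sums \cite{Ren57}.

\begin{lemme}\label{lem:renyi}
$M_t/N^r_t\to m(\theta)$ in probability, and for $a\in\m A_\theta$,
\[
\frac{a\cdot(M_t-N^r_t\,m(\theta))}{\sqrt t}=\frac1{\sqrt t}\sum_{i\le n_t}a\cdot(Z_i-m(\theta))+o_\p(1).
\]
\end{lemme}

\begin{proof}
We have $|M_t-S_{N^r_t}|\le|Z_{N^r_t+1}|$. The renewal measure $\m U=\sum_{n\ge0}\p(T_n\in\cdot)$ gives mass at most $c_0(1+x)$ to any interval of length $x$, for some constant $c_0$. Hence
\[
\p(|Z_{N^r_t+1}|>A)=\e\left[\m U((t-X,t])\ind_{|Z|>A}\right]\le c_0\,\e\left[(1+X)\ind_{|Z|>A}\right],
\]
and $M_t-S_{N^r_t}$ is bounded in probability. Since $N^r_t/t\to1/m_x$ a.s., the first claim follows from the law of large numbers. By Kolmogorov's inequality,
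\[
\p\Big(\max_{|n-n_t|\le\varepsilon t}|a\cdot(S_n-S_{n_t}-(n-n_t)m(\theta))|>\eta\sqrt t\Big)\le 2\varepsilon\eta^{-2}\,\var(a\cdot Z)
\]
for all $\varepsilon,\eta>0$. This gives the second claim.
\end{proof}

\begin{rem}\label{rem:prelim}
Suppose that $d$ affine functions of $m(\vartheta)$ define a continuous injective map on $\Theta$. By invariance of domain, its image is open and its inverse is continuous. Replacing $m(\vartheta)$ by $M_t/N^r_t$ and inverting gives an estimator $\tilde\theta_t$ as in Hypothesis \ref{hyp:est}(i). The estimator of \cite{BIL13} is of this kind.
\end{rem}

\subsection{Conditioning on the readings}

We now assume that the law of $X$ is not singular. We fix a centered function $r\in\lp^2$ of $\omega$ which is orthogonal to $\m H$. Our aim is to show that the sum of the $r(\omega_i)$ is asymptotically independent of the readings.

\begin{lemme}\label{lem:cauchy}
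Let $\psi\in\lp^2$ be a centered function of $\omega$. Assume that for every $j\ge1$ the sum $\psi(\omega_1)+\dots+\psi(\omega_j)$ is a.s.\ equal to a Borel function of $S_j$. Then $\psi\in\m H$.
\end{lemme}

This lemma is proved in Appendix \ref{sect:proof}.

\begin{lemme}\label{lem:block}
Let $F_n=n^{-1/2}\,\e\left[\sum_{i\le n}r(\omega_i)\mid S_n\right]$. Then $\varepsilon_n:=\e(F_n^2)\to0$.
\end{lemme}

\begin{proof}
The variable $F_n$ is a centered symmetric function of $\omega_1,\dots,\omega_n$, and $\e(F_n^2)\le\e(r^2)$. Its Hoeffding decomposition \cite[Section 11.4]{vdV98} is an orthogonal sum $F_n=\sum_AF_{n,A}$ over the nonempty sets $A\subset\{1,\dots,n\}$. Conditioning on $\omega_1,\dots,\omega_j$ keeps exactly the terms with $A\subset\{1,\dots,j\}$. By symmetry, $\e(F_{n,A}^2)$ is a number $v_{n,i}$ which depends only on $n$ and $i=\#A$, and $\sum_i\binom ni v_{n,i}\le\e(r^2)$.

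Define $\psi_n(\omega_1)=\sqrt n\,\e[F_n\mid\omega_1]$. Then
\[
\e(\psi_n^2)=nv_{n,1}\le\e(r^2),\qquad \varepsilon_n=\frac1{\sqrt n}\sum_{i\le n}\e[F_n\,r(\omega_i)]=\e(\psi_nr).
\]
For $2\le i\le j\le n$ we have $\binom ji\le\frac{j(j-1)}{n(n-1)}\binom ni$. Therefore
\begin{equation}\label{eq:hoeff}
\Big\|\sqrt n\,\e[F_n\mid\omega_1,\dots,\omega_j]-\sum_{i\le j}\psi_n(\omega_i)\Big\|_2^2=n\sum_{i=2}^j\binom ji v_{n,i}\le\frac{j(j-1)}{n-1}\,\e(r^2).
\end{equation}
Since $F_n$ is a function of $S_n$, the conditional expectation in \eqref{eq:hoeff} is a function of $S_j$. The square integrable functions of $S_j$ form a weakly closed subspace of $\lp^2$. So every weak limit point $\psi$ of the bounded sequence $(\psi_n)$ satisfies the assumption of Lemma \ref{lem:cauchy}. Thus $\psi\in\m H$ and $\e(\psi r)=0$. It follows that $\e(\psi_nr)\to0$.
\end{proof}

\begin{definition}\label{def:obs}
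For each $t$, let $\m T_t\subset[0,t]$ be a deterministic finite set of dates, with $t\in\m T_t$ and $\#\m T_t=o(t)$. We denote by $\m O_t$ the $\sigma$-field generated by the readings at these dates.
\end{definition}

\begin{prop}\label{prop:indep}
Let $\rho_t=t^{-1/2}\sum_{i\le n_t}r(\omega_i)$ and $\sigma^2=\e(r^2)/m_x$, and let $\Xi\sim\m N(0,1)$. For every bounded Lipschitz function $\varphi$,
\[
\e[\varphi(\rho_t)\mid\m O_t]\longrightarrow\e[\varphi(\sigma\Xi)]\quad\text{in }\lp^1.
\]
\end{prop}

\begin{proof}
Fix $L\ge1$ and put $b_t=\lfloor n_t/L\rfloor$. Block $b$ consists of the cycles $(b-1)L+1,\dots,bL$. Let $S^{(b)}$ and $R_b$ be the sums of the $Z_i$ and of the $r(\omega_i)$ over this block, and set
\[
\Psi_b=R_b-\e[R_b\mid S^{(b)}],\qquad v_b=\e[\Psi_b^2\mid S^{(b)}].
\]
The $v_b$ are i.i.d., with mean $L(\e(r^2)-\varepsilon_L)$.

Let $\m S=\sigma(S^{(b)},b\ge1)$. Call block $b$ \emph{marked} if $[T_{(b-1)L},T_{bL})$ meets $\m T_t$. The set of marked blocks is $\m S$-measurable and has at most $\#\m T_t$ elements. Let $\m G_t$ be generated by $\m S$ and by all the cycles of the marked blocks. A reading is determined by the block in progress and the totals of the earlier blocks, so $\m O_t\subset\m G_t$. Given $\m S$, the blocks are independent, and each has its conditional law given its own total. Since the marks are $\m S$-measurable, the same holds for the unmarked blocks given $\m G_t$.

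For every $A>0$,
\[
\frac1t\,\e\Big[\Big(\sum_{b\le b_t\text{ marked}}\Psi_b\Big)^2\Big]=\frac1t\,\e\Big[\sum_{b\le b_t\text{ marked}}v_b\Big]\le A\,\frac{\#\m T_t}t+\frac{b_t}t\,\e[v_1\ind_{v_1>A}].
\]
Letting $t\to\infty$ and then $A\to\infty$, we see that the first two expressions tend to $0$. Let $\rho'_t$ be the sum of $\Psi_b/\sqrt t$ over the unmarked blocks $b\le b_t$. The difference $\rho_t-\rho'_t$ consists of the marked terms, of the i.i.d.\ centered terms $\e[R_b\mid S^{(b)}]/\sqrt t$, and of fewer than $L$ terms $r(\omega_i)/\sqrt t$. Hence
\begin{equation}\label{eq:rho}
\limsup_{t\to\infty}\|\rho_t-\rho'_t\|_2\le\sqrt{\varepsilon_L/m_x}.
\end{equation}

Given $\m G_t$, the variable $\rho'_t$ is a sum of independent centered terms. By the law of large numbers and the bound on the marked blocks, its conditional variance tends in probability to $\sigma_L^2=(\e(r^2)-\varepsilon_L)/m_x$. For $\eta>0$, its conditional Lindeberg sum has expectation at most
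\[
\frac{b_t}t\,\e\left[\Psi_1^2\ind_{|\Psi_1|>\eta\sqrt t}\right]\longrightarrow0.
\]
Any sequence of times tending to infinity has a subsequence along which the conditional variance and the Lindeberg sums for rational $\eta$ converge a.s. Lindeberg's theorem then shows that $\e[\varphi(\rho'_t)\mid\m G_t]\to\e[\varphi(\sigma_L\Xi)]$ in probability, hence in $\lp^1$. We condition on $\m O_t$ and use \eqref{eq:rho} to get
\[
\limsup_{t\to\infty}\big\|\e[\varphi(\rho_t)\mid\m O_t]-\e[\varphi(\sigma\Xi)]\big\|_1\le\mathrm{Lip}(\varphi)\left(\sqrt{\varepsilon_L/m_x}+|\sigma-\sigma_L|\right).
\]
By Lemma \ref{lem:block}, the right hand side tends to $0$ as $L\to\infty$.
\end{proof}

\section{Main Results}\label{sect:main}

\subsection{Estimation of the parameters}

When $N^r_t\ge1$, put $\bar Z_t=M_t/N^r_t$ and
\begin{equation}\label{eq:Q}
Q_t(\vartheta)=(\bar Z_t-m(\vartheta))^T\,\Omega_{\tilde\theta_t}\,(\bar Z_t-m(\vartheta))+t^{-1/2}|\vartheta-\tilde\theta_t|^2.
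\end{equation}
For each value of the reading, choose $\hat\theta_t\in\Theta$ such that $Q_t(\hat\theta_t)\le\inf_\Theta Q_t+t^{-2}$. When $N^r_t=0$, take $\hat\theta_t=\tilde\theta_t$. The reading takes countably many values, so $\hat\theta_t$ is measurable.

The first term of \eqref{eq:Q} only involves the combinations of finite variance, which may identify $\theta$ only locally. The penalty selects the right neighborhood, and it is too weak to affect the limit law.

\begin{thm}[CLT for $\hat\theta_t$]\label{thm:clt}
Assume Hypothesis \ref{hyp:est}, and that $J$ is invertible. Let
\[
\Delta_t=t^{-1/2}\,G^T\Gamma^{-1}B\,(M_t-N^r_t\,m(\theta)).
\]
Then
\[
\sqrt t\,(\hat\theta_t-\theta)=J^{-1}\Delta_t+o_\p(1)\ \stackrel{law}{\longrightarrow}\ \m N(0,J^{-1}).
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:renyi}, $u_t=\sqrt t\,B(\bar Z_t-m(\theta))$ converges in law to $\m N(0,m_x\Gamma)$. With probability tending to $1$ we have $\Omega_{\tilde\theta_t}=B^T\Gamma_{\tilde\theta_t}^{-1}B$, and $\Gamma_{\tilde\theta_t}\to\Gamma$ in probability. Hence $Q_t(\theta)=O_\p(t^{-1})+o_\p(t^{-1/2})$, and
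\[
|\hat\theta_t-\tilde\theta_t|^2\le\sqrt t\,(Q_t(\theta)+t^{-2})=o_\p(1).
\]
So $\hat\theta_t$ is consistent.

Let $H=G^T\Gamma^{-1}G=m_xJ$ and $v_t^*=H^{-1}G^T\Gamma^{-1}u_t$. Consider any random vector $v=v_t$ such that $v/\sqrt t\to0$ in probability. Differentiability at $\theta$ gives
\[
\sqrt t\,B\big(\bar Z_t-m(\theta+v/\sqrt t)\big)=u_t-Gv+o_\p(|v|).
\]
Between $\theta$ and $\theta+v/\sqrt t$, the penalty multiplied by $t$ changes by $|v|^2/\sqrt t+2v\cdot(\theta-\tilde\theta_t)$. Therefore
\[
t\big(Q_t(\theta+v/\sqrt t)-Q_t(\theta)\big)=(v-v^*_t)^TH(v-v^*_t)-(v^*_t)^THv^*_t+o_\p(1+|v|^2).
\]
We apply this to $\hat v_t=\sqrt t(\hat\theta_t-\theta)$ and to $v^*_t=O_\p(1)$. The definition of $\hat\theta_t$ yields
\[
(\hat v_t-v^*_t)^TH(\hat v_t-v^*_t)\le o_\p(1+|\hat v_t-v^*_t|^2).
\]
Since $H$ is positive definite, $\hat v_t-v^*_t\to0$ in probability. Finally $\Delta_t=(N^r_t/t)Hv^*_t$, so $v^*_t=J^{-1}\Delta_t+o_\p(1)$. The limit law of $v_t^*$ is $\m N(0,m_xH^{-1})=\m N(0,J^{-1})$.
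\end{proof}

In the model of \cite{BIL13}, write $f(\mu)=\e(K)$ and $g(\mu,\lambda)=\e(I)$. The estimator $(\mu_t,\lambda_t)$ of that paper solves $f(\mu_t)=N^i_t/N^r_t$ and $g(\mu_t,\lambda_t)=N^f_t/N^r_t$.

\begin{cor}\label{cor:compare}
In this model, assume Hypothesis \ref{hyp:est} and $Z\in\lp^2$. Assume also that $(f,g)$ is $C^1$ and injective, with invertible Jacobian matrix $G_0$ at $\theta$. Let $\Sigma$ be the asymptotic covariance of $\sqrt t(\mu_t-\mu,\lambda_t-\lambda)$. Let $X=\beta_0+\beta_1K+\beta_2I+X^\perp$ be the linear regression of $X$ on $(K,I)$. Then
\begin{equation}\label{eq:gain}
J=\Sigma^{-1}+\frac{ww^T}{m_x\var(X^\perp)},\qquad w=\nabla m_x-\beta_1\nabla f-\beta_2\nabla g.
\end{equation}
In particular $J^{-1}\le\Sigma$, with equality if and only if $w=0$.
\end{cor}

\begin{proof}
Lemma \ref{lem:renyi} and the delta method give $\Sigma=m_xG_0^{-1}\var(K,I)(G_0^{-1})^T$. Now compute \eqref{eq:J} in the basis $(K,I,X^\perp)$, where $\Gamma$ is block diagonal.
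\end{proof}

\begin{rem}
The matrix $ARA^T$ printed in \cite[Theorem 4.9]{BIL13} differs from $\Sigma$ through two slips. Failures and inspections are not listed in the same order in $A$ and $R$, and the last entry of $A$ has an extra factor $1/m_x$. All our comparisons use the true covariance $\Sigma$.
\end{rem}

\subsection{Optimality}

For $h\in\rset^d$, let $\m L_t(h)$ be the likelihood ratio of $\theta+h/\sqrt t$ against $\theta$ on the $\sigma$-field $\m O_t$ of Definition \ref{def:obs}. It is the ratio of the two probabilities of the observed readings.

Under Hypothesis \ref{hyp:dqm} with $m_x<\infty$, write $\Pi\ell=P(Z-m(\theta))$ for a matrix $P$, and put
\[
\Delta_t=t^{-1/2}P\,(M_t-N^r_t\,m(\theta)).
\]
By Proposition \ref{prop:reg}(b), this extends the notation of Theorem \ref{thm:clt}. If $m_x=\infty$, put $\Delta_t=0$. In both cases $\Delta_t$ depends on the last reading only.

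\begin{thm}[Local asymptotic normality of the readings]\label{thm:lan}
Under Hypothesis \ref{hyp:dqm}, $\Delta_t$ converges in law to $\m N(0,J)$, and for every $h\in\rset^d$,
\[
\log\m L_t(h)=h\cdot\Delta_t-\tfrac12h^TJh+o_\p(1).
\]
\end{thm}

\begin{proof}
Let $\theta_t=\theta+h/\sqrt t$. Since $N^r_t/t\to1/m_x$ a.s., we can choose integers $n_t$ with $n_t/t\to1/m_x$ and $\p(T_{n_t}>t)\to1$. On $\{T_{n_t}>t\}$ the readings are functions of the first $n_t$ cycles.

If $m_x=\infty$, the squared Hellinger distance between the laws of these cycles under $\theta$ and $\theta_t$ is $O(n_t/t)=o(1)$. The two laws of the readings are then at total variation distance $o(1)$, and $\m L_t(h)\to1$ in probability.

Assume now that $m_x<\infty$. The convergence of $\Delta_t$ follows from Lemma \ref{lem:renyi}. Let $\Lambda_t$ be the likelihood ratio of the first $n_t$ cycles. Differentiability in quadratic mean gives the classical expansion \cite[Theorem 7.2]{vdV98}
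\[
\log\Lambda_t=\frac1{\sqrt t}\sum_{i\le n_t}h\cdot\ell(\omega_i)-\frac{\e((h\cdot\ell)^2)}{2m_x}+o_\p(1).
\]
Thus $\Lambda_t$ converges in law to a variable of mean $1$, while $\e(\Lambda_t)\le1$. It follows that $\Lambda_t$ is uniformly integrable as $t\to\infty$, that $\e(\Lambda_t)\to1$, and that $\p_{\theta_t}(T_{n_t}>t)\to1$. Hence $\e_{\theta_t}(F)=\e(F\Lambda_t)+o(1)$, uniformly over the $\m O_t$-measurable $F$ with $|F|\le1$. This implies
\begin{equation}\label{eq:condlik}
\big\|\m L_t(h)-\e[\Lambda_t\mid\m O_t]\big\|_1\longrightarrow0.
\end{equation}

The function $r=h\cdot(\ell-\Pi\ell)$ is centered and orthogonal to $\m H$. Define $\rho_t$ and $\sigma^2$ as in Proposition \ref{prop:indep}, and let $E_t=\exp(h\cdot\Delta_t-\frac12h^TJh)$. We have $\e((h\cdot\ell)^2)/m_x=h^TJh+\sigma^2$, so Lemma \ref{lem:renyi} gives
\[
\Lambda_t=E_t\,e^{\rho_t-\sigma^2/2}+o_\p(1).
\]
Let $\varphi_A(x)=\min(e^{x-\sigma^2/2},A)$. We claim that for every $a>0$,
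\begin{equation}\label{eq:trunc}
\lim_{A\to\infty}\limsup_{t\to\infty}\e\left[|\Lambda_t-E_t\varphi_A(\rho_t)|\ind_{E_t\le a}\right]=0.
\end{equation}
The integrand is at most $\Lambda_t+aA$. On $\{e^{\rho_t-\sigma^2/2}\le A\}$ it tends to $0$ in probability, hence in $\lp^1$. The complementary event has limiting probability $o(1/A)$, because $\rho_t$ converges in law to $\sigma\Xi$. With the uniform integrability of $\Lambda_t$, this proves \eqref{eq:trunc}.

The variable $E_t$ is $\m O_t$-measurable. By Proposition \ref{prop:indep}, $\e[\varphi_A(\rho_t)\mid\m O_t]$ tends in $\lp^1$ to $\e[\varphi_A(\sigma\Xi)]$, which tends to $1$ as $A\to\infty$. Together with \eqref{eq:condlik} and \eqref{eq:trunc}, this gives
\[
\e\left[|\m L_t(h)-E_t|\ind_{E_t\le a}\right]\longrightarrow0\quad\text{for every }a>0.
\]
Since $\log E_t$ is bounded in probability, the theorem follows.
\end{proof}

An $\m O_t$-measurable estimator $\theta^*_t$ is called \emph{regular} if, under $\theta+h/\sqrt t$, the error $\sqrt t(\theta^*_t-\theta)-h$ has a limit law which does not depend on $h$. A \emph{loss} is a nonnegative function on $\rset^d$ whose sublevel sets are closed, convex and symmetric.

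\begin{thm}[Optimality of the CLT]\label{thm:opt}
Assume Hypothesis \ref{hyp:dqm}, and let $\theta^*_t$ be any $\m O_t$-measurable estimator.
\begin{enumerate}
\item[(a)] If $J$ is invertible, then for every loss $W$,
\[
\sup_{\substack{F\subset\rset^d\\ F\text{ finite}}}\ \liminf_{t\to\infty}\ \max_{h\in F}\ \e_{\theta+h/\sqrt t}\left[W\big(\sqrt t(\theta^*_t-\theta)-h\big)\right]\ \ge\ \int W\,d\m N(0,J^{-1}).
\]
If $\theta^*_t$ is regular, its limit law is the convolution of $\m N(0,J^{-1})$ with a probability measure.
\item[(b)] If $J$ is invertible and Hypothesis \ref{hyp:est} holds, then $\hat\theta_t$ is regular, with limit law $\m N(0,J^{-1})$. It attains the bound of (a) for every bounded continuous loss.
\item[(c)] If $Jh=0$ for a unit vector $h$, then for every $A>0$,
\[
\liminf_{t\to\infty}\max_{s\in\{0,3A\}}\p_{\theta+sh/\sqrt t}\left(|\sqrt t(\theta^*_t-\theta)-sh|>A\right)\ge\frac12.
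\]
In particular no regular estimator exists.
\end{enumerate}
\end{thm}

\begin{proof}
The two statements in (a) are the conclusions of the minimax and convolution theorems of Hájek and Le Cam \cite[Theorems 3.11.5 and 3.11.2]{vdVW96}. They hold for any experiments whose likelihood ratios have the expansion of Theorem \ref{thm:lan} with $J$ invertible.

By Theorems \ref{thm:clt} and \ref{thm:lan}, the pair $(\sqrt t(\hat\theta_t-\theta),\log\m L_t(h))$ is asymptotically Gaussian, with cross covariance $h$. Le Cam's third lemma \cite[Example 6.7]{vdV98} shows that $\sqrt t(\hat\theta_t-\theta)\to\m N(h,J^{-1})$ under $\theta+h/\sqrt t$. This proves (b).

In (c), Theorem \ref{thm:lan} gives $\m L_t(3Ah)\to1$ in probability. The two laws of the readings are therefore at total variation distance $o(1)$. The events $\{|\sqrt t(\theta^*_t-\theta)-sh|\le A\}$ for $s=0$ and $s=3A$ are disjoint, which gives the inequality. For a regular estimator, it would contradict the tightness of the limit law.
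\end{proof}

\section{Applications}\label{sect:appli}

In the gamma, Weibull and Pareto models below, the sojourn times are independent. Their densities are positive and smooth in the parameter, with finite and continuous Fisher information. So Hypothesis \ref{hyp:dqm} holds at every parameter value \cite[Lemma 7.6]{vdV98}. In the gamma and Weibull models $\e_\vartheta|Z|^4$ is locally bounded, by Remark \ref{rem:moments} and the bound $X\le\tau_{k-1}$. For these models Proposition \ref{prop:reg}(c) gives Hypothesis \ref{hyp:est}(ii), with $B$ the identity.

\subsection{Gamma laws and $k$ states}

The following result contains the gamma and exponential models of \cite[Section 5]{BIL13}.

\begin{prop}\label{prop:k}
Let $Y^j$ have the gamma law with known shape $\alpha_j>0$ and unknown rate $\theta_j>0$, for $1\le j\le k-1$. For every $k$, $\kappa$ and $\theta$, and every law of $C$, Hypothesis \ref{hyp:est} holds and $J$ is invertible.
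\end{prop}

\begin{proof}
For $j\le k-1$, the variable $\eta_j=\xi^1+\dots+\xi^j$ is an affine function of $Z$. It equals $\#\{n\ge1:D_n<\tau_j\}$ if $j<\kappa$, and $K-1+\ind_{D_K<\tau_j}$ if $j\ge\kappa$. So it does not depend on $Y^i$ for $i>j$. With the other variables fixed, it is nondecreasing in $Y^j$, and with positive probability it is not constant in $Y^j$. The score for $\theta_j$ is $\alpha_j/\theta_j-Y^j$. Proposition \ref{prop:reg}(a) thus gives
\[
\partial_{\theta_j}\e(\eta_j)=-\cov(\eta_j,Y^j)<0.
\]
The map $\vartheta\mapsto(\e_\vartheta(\eta_j))_{j\le k-1}$ is triangular with negative diagonal derivatives. It is therefore injective, and its Jacobian matrix is invertible. Hence Remark \ref{rem:prelim} applies and $G$ has rank $k-1$.
\end{proof}

From now on $k=3$.

\subsection{Exponential laws and deterministic inspections}

Let $C=c$, and let $Y^s$ and $Y^d$ be exponential with rates $\mu$ and $\lambda$. Put $q=e^{-\mu c}$, $V=Y^s-c(K-1)$ and $U=X-c(K-1)=\min(c,V+Y^d)$. The variable $K$ is geometric and independent of $(V,Y^d)$. Given $I=1$, the pair $(V,Y^d)$ has a density proportional to $e^{-\mu x-\lambda y}$ on $\{x,y>0,\ x+y\le c\}$. Let $\bar u$ and $v$ be the mean and variance of $U$ given $I=1$.

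A dated log records $(K,I,U)$ for each cycle. Its Fisher information per unit of time is $J_{ML}=\var(\e[\ell\mid K,I,U])/m_x$.

\begin{prop}\label{prop:exp}
With $e_1=(1,0)^T$, we have
\begin{equation}\label{eq:exp}
m_x\Sigma^{-1}=\frac{c^2q}{(1-q)^2}\,e_1e_1^T+\frac{\nabla g\nabla g^T}{g(1-g)},\qquad
m_xJ=m_x\Sigma^{-1}+\frac gv\,\nabla\bar u\nabla\bar u^T.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $J^{-1}\ne\Sigma$ for all $\mu$, $\lambda$ and $c$.
\item[(b)] For fixed $\mu>\lambda$, there is $\eta>0$ such that $\Sigma_{11}/(J^{-1})_{11}\ge\eta\,e^{(\mu-\lambda)c}$ for all large $c$.
\item[(c)] $J=J_{ML}$ if and only if $\mu=\lambda$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $f=1/(1-q)$, $\var(K)=q/(1-q)^2$ and $\cov(K,I)=0$, which gives the first formula. Since $X=cK-cI+IU$, we have $X^\perp=I(U-\bar u)$. Hence $\var(X^\perp)=gv$ and $w=g\nabla\bar u$ in \eqref{eq:gain}, which gives the second formula.

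(a) Differentiating the conditional density of $(V,Y^d)$, we find
\begin{equation}\label{eq:gradu}
\nabla\bar u=-\big(\cov(U,V\mid I=1),\ \cov(U,Y^d\mid I=1)\big)^T.
\end{equation}
The two coordinates add up to $-v<0$, so $\nabla\bar u\neq0$.

(b) As $c\to\infty$, we have $g\to1$, $v\to\mu^{-2}+\lambda^{-2}$ and, by \eqref{eq:gradu}, $\nabla\bar u\to-(\mu^{-2},\lambda^{-2})^T$. Also
\[
1-g=\frac{\mu}{\mu-\lambda}\,\frac{e^{-\lambda c}-e^{-\mu c}}{1-e^{-\mu c}},\qquad\text{so}\qquad\nabla\log(1-g)=(0,-c)^T+O(1).
\]
We can therefore write $e_1=a\nabla\log(1-g)+b\nabla\bar u$, with $a=O(1/c)$ and $b=O(1)$. The Cauchy--Schwarz inequality and \eqref{eq:exp} give
\[
\frac{(J^{-1})_{11}}{m_x}=\sup_{x\ne0}\frac{(e_1\cdot x)^2}{m_x\,x^TJx}\le a^2\frac g{1-g}+b^2\frac vg=O(c^{-2}e^{\lambda c}).
\]
On the other hand, $\Sigma_{11}/m_x=(1-q)^2c^{-2}e^{\mu c}$.

(c) Let $\delta=\mu-\lambda$ and $\chi(u)=\e[V\mid I=1,U=u]$. Then $\chi(u)=u/2$ if $\delta=0$, and $\chi(u)=1/\delta-u/(e^{\delta u}-1)$ otherwise. The score is $\ell=(1/\mu-c(K-1)-V,\ 1/\lambda-Y^d)^T$. So $\e[\ell\mid K,I,U]$ is the sum of $I\chi(U)(-1,1)^T$ and an affine function of $(K,I,IU)$. The equality $J=J_{ML}$ means that its coordinates belong to $\m H$, that is, that $\chi$ is affine on $(0,c)$. Since $\chi''(0)=-\delta/6$, this happens exactly when $\delta=0$.
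\end{proof}

\subsection{Three parameters}

When $C=c$, let $\pi$ and $\bar\pi$ be the density and the survival function of $W=cK-Y^s\in[0,c)$. Let $F_d$ be the distribution function of $Y^d$. Since $I=\ind_{Y^d\le W}$ and $cK-X=(W-Y^d)^+$, we have
\begin{equation}\label{eq:gb}
g=\e(I)=\int_0^cF_d(x)\pi(x)\,dx,\qquad b:=\e(cK-X)=\int_0^cF_d(x)\bar\pi(x)\,dx.
\end{equation}

\begin{prop}
Let $C=c$, let $Y^s$ be exponential with rate $\mu$, and let $F_d(y)=1-e^{-(\lambda y)^\beta}$. For every $\theta=(\mu,\lambda,\beta)\in(0,\infty)^3$, Hypothesis \ref{hyp:est} holds and $J$ is invertible.
\end{prop}

\begin{proof}
It suffices to show that $(f,g,b)$ is injective, with invertible Jacobian matrix. The function $f$ depends only on $\mu$, and $f'<0$. So we may fix $\mu$ and study $(\lambda,\beta)\mapsto(g,b)$.

The ratio $\bar\pi(x)/\pi(x)=(e^{\mu(c-x)}-1)/\mu$ is strictly decreasing. Let $\phi$ be a bounded continuous function on $(0,c)$ with at most one zero. Then $\int\phi\pi$ and $\int\phi\bar\pi$ cannot both vanish. This is clear if $\phi$ does not change sign. If it changes sign at $x_0$, then $\phi\,(\bar\pi-\pi\,\bar\pi(x_0)/\pi(x_0))$ has a strict constant sign away from $x_0$.

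The difference of two distinct Weibull distribution functions has at most one positive zero, because $\log(-\log(1-F_d(x)))$ is affine in $\log x$. With \eqref{eq:gb}, this gives injectivity. For $(a_1,a_2)\ne0$, the function
\[
a_1\partial_\lambda F_d(x)+a_2\partial_\beta F_d(x)=(\lambda x)^\beta e^{-(\lambda x)^\beta}\big(a_1\beta/\lambda+a_2\log(\lambda x)\big)
\]
also has at most one positive zero. So the Jacobian matrix is invertible.
\end{proof}

\subsection{Infinite variance}

\begin{prop}\label{prop:pareto}
Let $C=c$, let $Y^d$ be exponential with rate $\lambda$, and let $\p(Y^s>y)=(1+\mu y)^{-\alpha}$ with $\alpha\in(1,2]$ known.
\begin{enumerate}
\item[(a)] For every $(\mu,\lambda)$, the error $\sqrt t(\mu_t-\mu)$ of the estimator of \cite{BIL13} is not bounded in probability.
\item[(b)] Hypothesis \ref{hyp:est} holds. For every $\mu$, the matrix $J$ is invertible for all but finitely many $\lambda$.
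\end{enumerate}
\end{prop}

\begin{proof}
(a) The function $f(\mu)=\sum_{n\ge0}(1+\mu nc)^{-\alpha}$ is $C^1$. If $\sqrt t(\mu_t-\mu)$ were bounded in probability, so would be $(N^i_t-f(\mu)N^r_t)/\sqrt t$. By Lemma \ref{lem:renyi} for the bounded variable $cK-X$, the same would hold for $(t-m_xN^r_t)/\sqrt t$. Since $\{N^r_t\ge n\}=\{T_n\le t\}$, the sequence $(T_n-nm_x)/\sqrt n$ would be tight. The characteristic function $\varphi$ of $X$ would then satisfy $|\varphi(u/\sqrt n)|^{2n}\ge1/2$ for some $u>0$ and all $n$. With $X'$ an independent copy of $X$, this gives
\[
n\,\e\left[1-\cos\big(u(X-X')/\sqrt n\big)\right]\le\log2.
\]
Fatou's lemma yields $X\in\lp^2$. This is false, because $X\ge Y^s$.

(b) The map $(f,g)$ is continuous, $f$ is strictly decreasing, and $g$ is strictly increasing in $\lambda$. So Remark \ref{rem:prelim} applies. The variables $I$ and $cK-X$ are bounded, and $X\notin\lp^2$. Thus $\m A_\vartheta$ is always the plane spanned by the coefficient vectors of these two variables, and Proposition \ref{prop:reg}(c) applies. It remains to study
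\[
\det G=\partial_\mu g\,\partial_\lambda b-\partial_\lambda g\,\partial_\mu b.
\]

We can represent $Y^s$ as an exponential variable with random rate $\mu\Upsilon$, where $\Upsilon$ has the gamma law of shape $\alpha$ and rate $1$. Given that the rate equals $z$, the density of $W$ is proportional to $e^{zx}$ on $[0,c]$. Write $\cov_z$ for the covariance under this law. Then
\[
s(x):=\partial_\mu\bar\pi(x)=\e\left[\Upsilon\,\cov_{\mu\Upsilon}(W,\ind_{W>x})\right].
\]
The function $s$ is continuous on $[0,c]$ and positive on $(0,c)$, and $s(0)=0$. The density $\pi(x)=\sum_{n\ge1}\alpha\mu(1+\mu(nc-x))^{-\alpha-1}$ is continuous and positive on $[0,c]$. From \eqref{eq:gb} and an integration by parts, we obtain, as $\lambda\to\infty$,
\begin{align*}
\partial_\mu g&=\int_0^c\lambda e^{-\lambda x}s(x)\,dx\to0,&
\partial_\mu b&=\int_0^c(1-e^{-\lambda x})s(x)\,dx\to\int_0^cs,\\
\lambda^2\partial_\lambda g&=\lambda^2\int_0^cxe^{-\lambda x}\pi(x)\,dx\to\pi(0),&
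\lambda^2\partial_\lambda b&=\lambda^2\int_0^cxe^{-\lambda x}\bar\pi(x)\,dx\to1.
\end{align*}
Hence $\det G<0$ for large $\lambda$. The same integrals show that $\det G$ is an entire function of $\lambda$. So it has finitely many positive zeros.
\end{proof}

\begin{rem}[The order $o(t)$ is sharp]\label{rem:sharp}
In this model, let $\alpha\in(1,2)$ be a third unknown parameter. Since $\dim\m H=2$, the matrix $J$ is singular. No regular estimator can then be built from $o(t)$ readings.

Fix now $\varepsilon\in(0,1)$, and read the counters at the multiples of $c$ up to time $\varepsilon t$. Each window $((i-1)c,ic]$ contains at most one inspection that finds state $1$. For $i\ge2$, such an inspection is the first of its cycle if and only if the previous window contains a repair. The readings therefore give the numbers of completed cycles with $K\ge2$ and with $K\ge3$, up to an error of at most $1$. As in Lemma \ref{lem:renyi}, we obtain asymptotically linear estimators of
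\[
(1+\mu c)^{-\alpha},\qquad(1+2\mu c)^{-\alpha},\qquad g.
\]
This map of $(\alpha,\mu,\lambda)$ is injective, with invertible Jacobian matrix. Indeed $\partial_\lambda g>0$, and $\log(1+2x)/\log(1+x)$ has a negative derivative because $(1+x)\log(1+x)/x$ is strictly increasing. The delta method, Proposition \ref{prop:reg}(a) and Le Cam's third lemma give a regular estimator based on at most $\varepsilon t/c$ readings.
\end{rem}

\subsection{Poisson inspections}

The last two propositions depend on the inspection policy. With Poisson inspections, both conclusions fail for every estimator.

\begin{prop}
Assume Hypothesis \ref{hyp:dqm}, and let $C$ be exponential. Then $J$ has rank at most $2$, and at most $1$ if $\e((Y^s)^2)=\infty$. So no regular $\m O_t$-measurable estimator exists if $d\ge3$, or if $d=2$ and $\e((Y^s)^2)=\infty$.
\end{prop}

\begin{proof}
We may assume $m_x<\infty$. The $D_n$ are the points of a Poisson process, of rate $\gamma$ say. Given $Y$, the length $X$ is a bounded stopping time of this process, and $K-I$ is a.s.\ the number of points in $[0,X]$. By optional stopping, $\zeta=K-I-\gamma X$ satisfies $\e[\zeta\mid Y]=0$ and $\e(\zeta^2)=\gamma m_x$. So $\zeta$ is a nonzero element of $\m H$ which is orthogonal to $\ell(Y)$, and the rank of $J$ is at most $\dim\m H-1$. Now $\dim\m H\le3$, and $\dim\m H\le2$ when $X\notin\lp^2$. We conclude with Theorem \ref{thm:opt}(c).
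\end{proof}

\section{Numerical examples}\label{sect:num}

Table \ref{tab} evaluates formula \eqref{eq:exp} for $\mu=1$ and $\lambda=1/2$; no simulation is involved. Up to the unit of time, its first line corresponds to the parameters used in \cite{BIL13}. There the gain is below one percent. The gain becomes large when inspections are sparse. For $c=10$, the estimator $\mu_t$ needs more than five times as long an observation period as ours to reach the same asymptotic precision.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$c$ & $\Sigma_{11}/m_x$ & $(J^{-1})_{11}/m_x$ & $\Sigma_{22}/m_x$ & $(J^{-1})_{22}/m_x$\\
\hline
1 & 1.086 & 1.083 & 1.112 & 1.107\\
5 & 5.86 & 4.81 & 0.640 & 0.625\\
10 & 220 & 39.0 & 4.08 & 2.69\\
\hline
\end{tabular}
\caption{Asymptotic variances per cycle of $(\mu_t,\lambda_t)$ and of $\hat\theta_t$}\label{tab}
\end{table}

\section{Conclusion}

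The matrix $J$ decides whether the maintenance counters allow regular estimation at rate $\sqrt t$, and its inverse is then the best covariance. One final reading attains this bound, and $o(t)$ earlier readings do not lower it. Two cases are outside our hypotheses. The lower bound assumes that the sojourn times have a density. The CLT excludes the parameter values at which $\m A_\vartheta$ changes, such as an unknown tail index equal to $2$.

\appendix
\section{Proof of Lemma \ref{lem:cauchy}}\label{sect:proof}

Let $\nu_j$ be the law of $S_j$ on $\rset\times\zset^{k-1}$, and write $\sum_{i\le j}\psi(\omega_i)=\phi_j(S_j)$. By independence,
\begin{equation}\label{eq:add}
\phi_{j+n}(s+s')=\phi_j(s)+\phi_n(s')\qquad\text{for $\nu_j\otimes\nu_n$-almost all }(s,s').
\end{equation}
We have to show that $\psi$ is an affine function of $Z$.

We first find an interval on which $\phi_2$ is affine. Since the law of $X$ is not singular, one of the measures $\nu_1(dx\times\{z\})$ dominates a nonzero measure with a bounded integrable density. The convolution square of this density is continuous. So there exist $z_0\in\zset^{k-1}$, $\eta>0$ and a nonempty bounded open interval $O$ such that
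\[
\nu_2(dx\times\{z_0\})\ge\eta\ind_O(x)\,dx.
\]
The function $u=\phi_2(\cdot,z_0)$ belongs to $\lp^2(O)$. By \eqref{eq:add}, $u(x)+u(y)=\phi_4(x+y,2z_0)$ a.e.\ on $O^2$. Applying $\partial_x-\partial_y$ in the sense of distributions shows that $u'$ is constant. Thus $u(x)=a_0x+b_0$ a.e.\ on $O$. We subtract $a_0X+b_0/2$ from $\psi$, and $a_0x+jb_0/2$ from $\phi_j$. This preserves \eqref{eq:add}, and no integrability is used below. So we may assume that $u=0$ a.e.\ on $O$.

We next show that $\phi_j(x,z)$ does not depend on $x$. The sum of $n$ independent uniform variables on $O$ has a positive density on the interval $nO$. We iterate \eqref{eq:add} and use Fubini's theorem. For all $(x,z)$ in a set of full $\nu_j$-measure and all $n\ge1$, we obtain
\[
\phi_{j+2n}(y,z+nz_0)=\phi_j(x,z)\qquad\text{for almost all }y\in x+nO.
\]
If $(x,z)$ and $(x',z)$ both belong to this set, the intervals $x+nO$ and $x'+nO$ overlap for large $n$. Hence $\phi_j(x,z)=\phi_j(x',z)$. So there is a function $\chi_j$ such that $\phi_j(x,z)=\chi_j(z)$ for $\nu_j$-almost all $(x,z)$.

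Finally, let $E$ be the set of the values that $(\xi^i)_{i\ne\kappa}$ takes with positive probability. For all $z_1,\dots,z_j\in E$, we now have
\[
\chi_1(z_1)+\dots+\chi_1(z_j)=\chi_j(z_1+\dots+z_j).
\]
Consider a finite relation $\sum_{z\in E}n_z(1,z)=0$ with integer coefficients. Its positive and negative parts give two tuples of elements of $E$ with the same length and the same sum. Therefore $\sum_zn_z\chi_1(z)=0$. It follows that $(1,z)\mapsto\chi_1(z)$ extends to a $\mathbb Q$-linear map from the rational span of these vectors to $\rset$, and then from $\mathbb Q^k$ to $\rset$. Hence $\chi_1(z)=b+a\cdot z$ on $E$, for some $b\in\rset$ and $a\in\rset^{k-1}$.

The original function $\psi$ is thus affine in $Z$. It is centered and square integrable, so it belongs to $\m H$. \qed

\end{document}
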